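# A short proof of the efficiency of conditional empirical likelihood for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Otsu (2003) that the conditional empirical likelihood (CEL) estimator of a linear quantile regression is consistent and asymptotically normal with the efficient variance. As in that paper, the data are i.i.d., the true parameter is interior to a compact set, the regressors have a positive continuous density on a compact support, the conditional error density is bounded and Lipschitz, and the information matrix is nonsingular. The whole original range of bandwidths is covered. One Taylor expansion of the criterion, controlled by the inequalities of Bernstein and Azuma–Hoeffding, gives consistency, the rate, and the limit distribution. No empirical process theory or general theorem on empirical likelihood is used. The same expansion gives the chi-square limit of the CEL ratio statistic. The Lagrange multipliers need not be restricted, and restricting them to an interval that shrinks slowly enough leaves the estimator unchanged with probability approaching one.

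JEL classification: C14; C21

Keywords: Quantile regression; Conditional empirical likelihood; Semiparametric efficiency

## 1 Introduction

This paper gives an elementary proof of the main result of Otsu (2003, Theorem 3.1).[^1] Under the regularity conditions in Section 3, the CEL estimator of a linear quantile regression attains the semiparametric efficiency bound, although it involves no estimate of the conditional error density. The estimator of Koenker and Bassett (1978) does not attain this bound in general, and the efficient estimator of Newey and Powell (1990) relies on estimated weights and sample splitting.

CEL goes back to the local likelihood of LeBlanc and Crowley (1995). Kitamura, Tripathi, and Ahn (2004) established its efficiency for smooth moment functions, which excludes quantile regression. Zhang and Gijbels (2003) developed a general theory that admits discontinuous moment functions. Otsu (2003) deduced his theorem from their Theorems 2 and 3 by verifying a list of conditions, including a covering number bound obtained from Vapnik–Chervonenkis theory. A complete proof along that route consists of this verification together with the general theory and its supporting lemmas. Lavergne and Patilea (2013) and Peng and Schick (2018) also treated non-smooth restrictions, but for different estimators.

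A proof has to deal with four issues. Let $N$ denote the order of the number of observations in a kernel window.

(i) *Lagrange multipliers.* For a quantile restriction, the criterion is known to be a sum of Bernoulli Kullback–Leibler divergences. We expand this sum directly, so the multipliers never enter the proof.

(ii) *Consistency and rate.* The second derivative of the divergence is at least 4 everywhere. The expansion therefore gives a quadratic lower bound on the whole parameter space, and the $n^{-1/2}$ rate follows with no preliminary consistency argument.

(iii) *Non-smoothness.* The only delicate term is the inner product of two kernel-smoothed noise vectors. The product of their norms is of order $n^{3/4}/N$, which is too large when $N$ is close to $n^{1/2}$. We write the term as three martingales plus a small mean. The resulting tail bounds decay faster than any power of $n$, so a single grid makes them uniform in the parameter.

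(iv) *Optimal weight.* The matrix of kernel weights is asymptotically a contraction, and it nearly fixes every bounded function of the regressors. Its transpose must then do the same. This produces the efficient score with no smoothness of the error density in the regressors.

The individual devices are not new. The closed form of the criterion is from LeBlanc and Crowley (1995) and Kitamura (2003), and is recorded by Otsu (2003). Splitting a quadratic form into martingales is standard (e.g., Hall (1984) and de Jong (1987)); see Zhou (2015) for general inequalities for quadratic forms in sparse variables. Treating local averages by $L^2$ approximation follows Stone (1977), and was applied to efficient estimation by Robinson (1987). That a contraction and its adjoint have the same fixed vectors is familiar from the mean ergodic theorem (Riesz and Sz.-Nagy (1955)). The final comparison with the minimizer of a quadratic is as in Pakes and Pollard (1989). Our contribution is to show that these devices suffice for the theorem in full.

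Section 2 defines the model and the estimator. Section 3 states the assumptions and the theorem. Section 4 treats the ratio test and restricted multipliers, and Section 5 concludes. Appendix A proves the theorems from three lemmas, which are proved in Appendix B.

[^1]: A revised version appeared as Otsu (2008). Our numbering, our comparisons, and our account of the conditions of Zhang and Gijbels (2003) are based on the 2003 text only.

## 2 Setup and background

Fix $\tau\in(0,1)$ and put $\sigma^2\equiv\tau(1-\tau)$. We observe $z_i=(y_i,x_i')'$, $i=1,\dots,n$, where $x_i\in R^q$ and

$$y_i=x_i'\beta_0+\epsilon_i,\qquad E[g(z_i,\beta_0)|x_i]=0,\qquad g(z,\beta)\equiv\tau-I(y-x'\beta\le0). \tag{1}$$

Let $d\le q$ be the number of non-constant regressors, so that $d=q-1$ in a model with an intercept. The support $\mathcal X$, the density $f_x$, the kernel, and the trimming all refer to these $d$ coordinates. For a kernel $K$, a bandwidth $b_n$, and a trimming set $\mathcal X_n$, define[^2]

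$$w_{ji}\equiv\frac{K((x_j-x_i)/b_n)}{\sum_{k=1}^nK((x_k-x_i)/b_n)},\qquad I_{in}\equiv I(x_i\in\mathcal X_n),\qquad W_i(\beta)\equiv\sum_{j=1}^nw_{ji}I(y_j\le x_j'\beta).$$

In its dual form, the CEL ratio is

$$\mathrm{CELR}(\beta)\equiv-\sum_{i=1}^nI_{in}\sup_{\lambda}\sum_{j=1}^nw_{ji}\log(1+\lambda g(z_j,\beta)), \tag{2}$$

where $-1/\tau<\lambda<1/(1-\tau)$. With $p=\tau-\sigma^2\lambda\in(0,1)$, the inner sum equals $W_i\log(p/\tau)+(1-W_i)\log((1-p)/(1-\tau))$, which is largest at $p=W_i$. Hence the multiplier is $\lambda_i(\beta)\equiv(\tau-W_i(\beta))/\sigma^2$ and, with $0\log0=0$,

$$\mathrm{CELR}(\beta)=-\sum_{i=1}^nI_{in}\Big[W_i(\beta)\log\frac{W_i(\beta)}{\tau}+(1-W_i(\beta))\log\frac{1-W_i(\beta)}{1-\tau}\Big]. \tag{3}$$

The CEL estimator $\hat\beta_{CEL}$ is any measurable maximizer of (3) over the parameter space $\mathcal B$. This is the definition in Otsu (2003, equations (11) and (12)). The maximum is attained because (3) takes finitely many values.

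[^2]: If the denominator of $w_{ji}$ vanishes, the $i$th term is dropped. The proof of Lemma B.1 shows that, with probability approaching one, this happens for no $x_i\in\mathcal X_n$. If $d=0$, take $w_{ji}=1/n$ and $I_{in}=1$; Lemma B.1 is then immediate.

## 3 Conditional empirical likelihood

We work under the following conditions.

**Assumption 1.**

(i) *The $z_i$ are i.i.d.*

(ii) *$\mathcal X$ is compact, and $f_x$ is positive and continuous on $\mathcal X$.*

**Assumption 2.**

(i) *Model (1) holds.*

(ii) *$\mathcal B\subset R^q$ is compact and $\beta_0\in\mathrm{int}(\mathcal B)$.*

**Assumption 3.** *The error has a conditional density $f_{\epsilon|x}$ such that*

(i) *for some positive constants $f_1$ and $f_2$ and every $x\in\mathcal X$, the function $f_{\epsilon|x}(\cdot|x)$ is $f_1$-Lipschitz and bounded by $f_2$,*

(ii) *$J\equiv E[f_{\epsilon|x}(0|x)^2xx']$ is positive definite.*

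**Assumption 4.**

(i) *$K$ is a bounded, even probability density that vanishes outside $[-1,1]^d$.*

(ii) *$b_n\to0$, and $N\equiv nb_n^d$ satisfies $N/(n^{1/2}\log^4n)\to\infty$.*

(iii) *$Pr\{x\in\mathcal X_n\}\to1$, and $\mathcal X_n+[-b_n,b_n]^d\subset\mathcal X$ for large $n$.*

These conditions follow from those of Otsu (2003). Assumptions 1–3 are contained in his assumptions with the same numbers. His product kernel satisfies Assumption 4 (i). His bandwidths, $b_n^q\propto n^{-\eta}$ with $0<\eta<1/2$, make $N$ at least of order $n^{1-\eta}$, so Assumption 4 (ii) holds. His trimming removes a strip of width $b_n^\mu$, $0<\mu<1$, from each face of the rectangular support, so Assumption 4 (iii) holds.

We do not require $f_{\epsilon|x}(0|x)$ to be positive for every $x$ or continuous in $x$, nor $K$ to be smooth. We also omit his Assumption 5, which confines the search for the multipliers to a shrinking interval. Formula (3) involves no search, and Section 4.2 examines the effect of enforcing the restriction.

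**Theorem 3.1.** *Under Assumptions 1–4,*

(i) $\hat\beta_{CEL}-\beta_0=o_p(1)$,

(ii) $n^{1/2}(\hat\beta_{CEL}-\beta_0)=J^{-1}n^{-1/2}\sum_{i=1}^nf_{\epsilon|x}(0|x_i)x_ig(z_i,\beta_0)+o_p(1)\xrightarrow{d}\mathcal N(0,V)$, *where* $V\equiv\tau(1-\tau)J^{-1}$.

The matrix $V$ is the efficiency bound of Newey and Powell (1990).

## 4 Extensions

Neither result in this section is needed for Theorem 3.1.

### 4.1 Tests of parameter restrictions

Consider $H_0:R(\beta_0)=0$, where $R$ has $r\le q$ components. Let $\hat\beta^R_{CEL}$ maximize (3) over $\{\beta\in\mathcal B:R(\beta)=0\}$, and put

$$\mathrm{LR}_n\equiv2\{\mathrm{CELR}(\hat\beta_{CEL})-\mathrm{CELR}(\hat\beta^R_{CEL})\}.$$

The expansion behind Theorem 3.1 also gives Theorem 3.2 of Otsu (2003).

**Theorem 4.1.** *Let Assumptions 1–4 and $H_0$ hold. If $R$ is continuously differentiable near $\beta_0$ and $\partial R(\beta_0)/\partial\beta'$ has rank $r$, then $\mathrm{LR}_n\xrightarrow{d}\chi^2_r$.*

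### 4.2 Restricted Lagrange multipliers

Suppose that the multipliers are sought only in $[-\Lambda_n,\Lambda_n]$. When every untrimmed $\lambda_i(\beta)$ lies in this interval, the criterion is still (3). Otherwise a convention is needed. One may *discard* such a $\beta$ by giving it the value $-\infty$, or *clip* the multipliers by taking the suprema in (2) over $|\lambda|\le\Lambda_n$.

**Theorem 4.2.** *Let Assumptions 1–4 hold, and let $\Lambda_n\to0$ and $N\Lambda_n^2/\log n\to\infty$. Under either convention, with probability approaching one, the restricted criterion has the same maximizers over $\mathcal B$ as (3). Hence Theorem 3.1 also holds for the restricted estimators.*

Any $\Lambda_n\to0$ with $\Lambda_n\ge n^{-1/4}$ qualifies. Some lower bound on $\Lambda_n$ is unavoidable for these variants: if $\Lambda_n=0$, the clipped criterion is identically zero.

## 5 Conclusion

Under Assumptions 1–4, the efficiency of CEL for quantile regression follows from the strong convexity of the Bernoulli divergence, the contraction property of the kernel weights, and one martingale bound. The argument uses the fact that the moment function takes only two values, so it does not replace the theory for general conditional moment restrictions. We have not considered the smoothed criteria, the Bartlett correction, or the specification tests in Otsu (2003).

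## A Mathematical proofs

### Notation

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\beta$ and may change between appearances. We abbreviate "with probability approaching one" to w.p.a.1. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector. For $\delta\in\mathcal D\equiv\mathcal B-\beta_0$, put

$$t\equiv n^{1/2}\delta,\qquad\rho\equiv\rho(\delta)\equiv n^{-1/2}+\|\delta\|,\qquad\text{so that}\quad n^{1/2}\rho=1+\|t\|.$$

Unless a smaller range is stated, stochastic orders are uniform over $\mathcal D$. For example, $\xi(\delta)=o_p(\rho)$ means $\sup_{\mathcal D}|\xi(\delta)|/\rho(\delta)=o_p(1)$.

Let $S$ be the $n\times n$ matrix with $S_{ij}\equiv I_{in}w_{ji}$. Its entries are nonnegative and its row sums are at most one. Let $X$ and $G$ be the $n\times q$ matrices with rows $x_j'$ and $f_{\epsilon|x}(0|x_j)x_j'$. Define $n$-vectors by

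$$\begin{aligned}
u_j&\equiv I(\epsilon_j\le0)-\tau,&\qquad \Delta_j&\equiv I(\epsilon_j\le x_j'\delta)-I(\epsilon_j\le0),\\
m_j&\equiv E[\Delta_j|x_j]=\int_0^{x_j'\delta}f_{\epsilon|x}(\epsilon|x_j)\,d\epsilon,&\zeta_j&\equiv\Delta_j-m_j,\\
e&\equiv Su,& v&\equiv S\Delta=Sm+S\zeta.
\end{aligned}$$

All of these except $u$ and $e$ depend on $\delta$. Since the regressors are bounded, Assumption 3 (i) gives

$$\|m\|_\infty\le C\|\delta\|,\qquad\|m-G\delta\|_\infty\le C\|\delta\|^2. \tag{4}$$

### Proof of Theorem 3.1

Since $I_{in}(W_i(\beta_0+\delta)-\tau)=e_i+v_i$, formula (3) reads

$$L(\delta)\equiv-\mathrm{CELR}(\beta_0+\delta)=\sum_{i=1}^n\phi(e_i+v_i),\qquad\phi(s)\equiv(\tau+s)\log\frac{\tau+s}{\tau}+(1-\tau-s)\log\frac{1-\tau-s}{1-\tau}.$$

The function $\phi$ is continuous on $[-\tau,1-\tau]$ and smooth in the interior, with

$$\phi(0)=\phi'(0)=0,\qquad\phi''(0)=\sigma^{-2},\qquad\phi''(s)=\frac1{(\tau+s)(1-\tau-s)}\ge4.$$

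By Lemma B.3 and (4),

$$\|e\|_\infty=o_p(n^{-1/4}),\qquad\|v\|_\infty=O_p(\rho),\qquad\|S\zeta\|+|e'S\zeta|=o_p(1+\|t\|). \tag{5}$$

In particular, every $e_i$ is interior w.p.a.1. Taylor's theorem then gives, for all $\delta\in\mathcal D$,

$$L(\delta)-L(0)=\sum_{i=1}^n\phi'(e_i)v_i+Q(\delta),\qquad Q(\delta)\equiv\frac12\sum_{i=1}^n\phi''(s_i^*)v_i^2, \tag{6}$$

where $s_i^*\in(-\tau,1-\tau)$ lies between $e_i$ and $e_i+v_i$.

*The linear term.* Put $Z_n\equiv n^{-1/2}G'u$. The central limit theorem for i.i.d. vectors gives $Z_n\xrightarrow{d}\mathcal N(0,\sigma^2J)$. Using $\sigma^2\phi'(s)=s+O(s^2)$ near zero and $v=SG\delta+S(m-G\delta)+S\zeta$, we obtain

$$\sigma^2\sum_{i=1}^n\phi'(e_i)v_i=Z_n't+n^{-1/2}u'(S'SG-G)t+e'S(m-G\delta)+e'S\zeta+O_p(n\|e\|_\infty^2\|v\|_\infty).$$

Given the regressors, the $u_j$ are independent with mean zero and variance $\sigma^2$. The vector $n^{-1/2}(S'SG-G)'u$ therefore has conditional second moment at most $q\sigma^2n^{-1}\|S'SG-G\|^2$, which is $o_p(1)$ by Lemma B.1 (ii) applied to the columns of $G$. Thus the second term is $o_p(1)\|t\|$. By (4), the third is at most $C\|e\|_\infty\|t\|^2$ in absolute value. By (5), the last two are $o_p(1+\|t\|)$. Hence

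$$\sigma^2\sum_{i=1}^n\phi'(e_i)v_i=Z_n't+o_p(1+\|t\|^2). \tag{7}$$

*Consistency and rate.* From $\phi''\ge4$, Lemma B.2, and (5),

$$Q(\delta)\ge2\|v\|^2\ge\|Sm\|^2-2\|S\zeta\|^2\ge c\|t\|^2-o_p(1+\|t\|^2).$$

Together with (6) and (7), this gives $L(\delta)-L(0)\ge(c-o_p(1))\|t\|^2-O_p(1)\|t\|-o_p(1)$ on all of $\mathcal D$. Consequently,

$$\sup\{n^{1/2}\|\delta\|:\delta\in\mathcal D,\ L(\delta)\le L(0)\}=O_p(1). \tag{8}$$

Thus $\hat t\equiv n^{1/2}(\hat\beta_{CEL}-\beta_0)=O_p(1)$, which proves (i).

*Limit distribution.* Let $t$ range over a bounded set. By (4), (5), and Lemma B.1 (ii), we have $\max_i|s_i^*|=o_p(1)$ and

$$\|v-G\delta\|\le\|S\zeta\|+\|S(m-G\delta)\|+\|(SG-G)\delta\|=o_p(1).$$

Since $n^{-1}G'G\xrightarrow{p}J$, it follows that $2\sigma^2Q(\delta)=t'Jt+o_p(1)$. Write $\|t\|_J^2\equiv t'Jt$ and $t_n\equiv-J^{-1}Z_n$. Then (6) and (7) give

$$2\sigma^2\{L(n^{-1/2}t)-L(0)\}=\|t-t_n\|_J^2-\|t_n\|_J^2+o_p(1), \tag{9}$$

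uniformly on bounded sets of $t$. Both $\hat t$ and $t_n$ are $O_p(1)$, and $n^{-1/2}t_n\in\mathcal D$ w.p.a.1 because $\beta_0$ is interior. Applying (9) to both sides of $L(n^{-1/2}\hat t)\le L(n^{-1/2}t_n)$ gives $\|\hat t-t_n\|_J^2=o_p(1)$. Since $u_j=-g(z_j,\beta_0)$, this is (ii). $\square$

### Proof of Theorem 4.1

Under $H_0$, the point $\beta_0$ is feasible, so $n^{1/2}(\hat\beta^R_{CEL}-\beta_0)=O_p(1)$ by (8). Let $\mathcal T$ be the null space of $\partial R(\beta_0)/\partial\beta'$, and let $\mathcal T_n\equiv\{t:R(\beta_0+n^{-1/2}t)=0\}$. By the implicit function theorem, the points of either set that lie in a fixed ball are uniformly within $o(1)$ of the other set. Hence (9) gives

$$\mathrm{LR}_n=\sigma^{-2}\min_{t\in\mathcal T}\|t-t_n\|_J^2+o_p(1).$$

The leading term is the squared distance from $\sigma^{-1}J^{1/2}t_n$ to the subspace $J^{1/2}\mathcal T$, which has codimension $r$. Since $\sigma^{-1}J^{1/2}t_n\xrightarrow{d}\mathcal N(0,I_q)$, the limit is $\chi^2_r$. $\square$

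### Proof of Theorem 4.2

Put $s\equiv e+v$, so that $I_{in}\lambda_i(\beta_0+\delta)=-s_i/\sigma^2$. Call $\delta$ *binding* if $\|s\|_\infty>\sigma^2\Lambda_n$. Let $L^{clip}$ and $L^{disc}$ be the negatives of the two restricted criteria. Then $L^{clip}\le L\le L^{disc}$, with equality at non-binding points.

By Lemma B.3 (i), $\|e\|_\infty=o_p(\Lambda_n)$. So $\delta=0$ is non-binding w.p.a.1, and $L(0)=o_p(n\Lambda_n^2)$. It suffices to show that, w.p.a.1, $L^{clip}(\delta)\ge cn\Lambda_n^2$ at every binding $\delta$. None of the three functions can then be minimized at a binding point.

At a binding point, put $\alpha\equiv\sigma^2\Lambda_n/(2\|s\|_\infty)<1/2$, and use the admissible value $\lambda=-\alpha s_i$ in the $i$th supremum. Since $|g|\le1$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$L^{clip}(\delta)\ge(\alpha-\alpha^2)\|s\|^2\ge\frac{\sigma^2\Lambda_n\|s\|^2}{4\|s\|_\infty}. \tag{10}$$

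By Lemma B.3 and $n^{-1/2}=o(\Lambda_n)$, we have $\|s-Sm\|_\infty=o_p(\Lambda_n+\|\delta\|)$. In view of (4), w.p.a.1 every binding point has $\|\delta\|\ge c\Lambda_n$, and so $\|s-Sm\|_\infty=o_p(\|\delta\|)$ uniformly over such points. By (4) and Lemma B.2, they satisfy $\|s\|_\infty\le C\|\delta\|$ and $\|s\|\ge cn^{1/2}\|\delta\|$ w.p.a.1. The right side of (10) is then at least $cn\Lambda_n\|\delta\|\ge cn\Lambda_n^2$. $\square$

## B Auxiliary lemmas

We use two classical inequalities, valid for every $s>0$.

*Bernstein's inequality* (see Boucheron, Lugosi, and Massart (2013, Chapter 2)). If the $\xi_j$ are independent with mean zero, $|\xi_j|\le B$, and $\sum_jE\xi_j^2\le U$, then

$$Pr\Big\{\Big|\sum_j\xi_j\Big|>s\Big\}\le2\exp\Big(-\frac{s^2}{2U+2Bs/3}\Big).$$

*The Azuma–Hoeffding inequality* (Hoeffding (1963), Azuma (1967)). If the $\xi_j$ are martingale differences and $|\xi_j|\le B_j$ for constants $B_j$, then

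$$Pr\Big\{\Big|\sum_j\xi_j\Big|>s\Big\}\le2\exp\Big(-\frac{s^2}{2\sum_jB_j^2}\Big).$$

**Lemma B.1.** *Under Assumptions 1 and 4,*

(i) *$\max_{i,j}S_{ij}\le C/N$ w.p.a.1, and $\max_j\sum_iS_{ij}\le1+o_p(1)$,*

(ii) *if $h=(h(x_1),\dots,h(x_n))'$ for a bounded measurable function $h(\cdot)$, then $\|Sh-h\|$, $\|S'h-h\|$, and $\|S'Sh-h\|$ are $o_p(n^{1/2})$.*

*Proof.* (i) Put $K_{ij}\equiv K((x_j-x_i)/b_n)=K_{ji}$ and $D_i\equiv\sum_jK_{ij}$. Given $x_i$, the terms with $j\ne i$ are independent and bounded, with variances at most $Cb_n^d$. Since $N/\log n\to\infty$, Bernstein's inequality and a union bound give

$$\max_i\Big|\frac{D_i}{N}-\int K(w)f_x(x_i+b_nw)\,dw\Big|=o_p(1).$$

The density $f_x$ is uniformly continuous and bounded away from zero on $\mathcal X$, and it vanishes elsewhere. Hence, uniformly in $i$, $D_i\le Nf_x(x_i)(1+o_p(1))$, with equality when $x_i\in\mathcal X_n$ by Assumption 4 (iii). This gives the bound on $S_{ij}=I_{in}K_{ij}/D_i$.

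If $S_{ij}>0$, then $x_i\in\mathcal X_n$ and $\|x_i-x_j\|\le Cb_n$. So $D_j/D_i\le1+o_p(1)$ uniformly over such pairs. Every nonzero column of $S$ therefore has sum at most $(1+o_p(1))\sum_iK_{ij}/D_j=1+o_p(1)$.

(ii) By Jensen's inequality and (i), $\|Sa\|^2\le\sum_{i,j}S_{ij}a_j^2\le(1+o_p(1))\|a\|^2$ for all $a\in R^n$. Thus $\|S'\|=\|S\|\le1+o_p(1)$.

If $h(\cdot)$ is continuous on $\mathcal X$, then $(Sh)_i-h_i$ tends to zero uniformly over the untrimmed indices, and only $o_p(n)$ indices are trimmed. Hence $\|Sh-h\|=o_p(n^{1/2})$. In general, for any continuous $\tilde h(\cdot)$,

$$n^{-1/2}\|Sh-h\|\le o_p(1)+(1+\|S\|)n^{-1/2}\|h-\tilde h\|\le2\{E[(h(x)-\tilde h(x))^2]\}^{1/2}+o_p(1).$$

The expectation can be made arbitrarily small, which proves the first claim. The other two follow from

$$\|S'h-h\|^2=\|S'h\|^2-\|h\|^2+2h'(h-Sh)\le o_p(n)$$

and $S'Sh-h=S'(Sh-h)+(S'h-h)$. $\square$

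**Lemma B.2.** *Under Assumptions 1–4, w.p.a.1, $\|Sm\|\ge cn^{1/2}\|\delta\|$ for all $\delta\in\mathcal D$.*

*Proof.* Choose $A>0$ with $|x'\delta|\le A$ on $\mathcal X\times\mathcal D$, and put $c_0\equiv\min\{1/f_2,1/(2f_1A)\}$. Fix $j$ and write $f\equiv f_{\epsilon|x}(0|x_j)$. The interval between $0$ and $c_0fx_j'\delta$ lies inside the interval between $0$ and $x_j'\delta$. On the smaller interval, the conditional density is at least $f-f_1c_0fA\ge f/2$. Since $m_j$ and $x_j'\delta$ cannot have opposite signs,

$$m_jx_j'\delta\ge\frac{c_0}{2}(fx_j'\delta)^2.$$

Summing over $j$ gives $m'X\delta\ge(c_0/2)\|G\delta\|^2$. By (4), Lemma B.1 (ii), and $n^{-1}G'G\xrightarrow{p}J$, w.p.a.1

$$(Sm)'X\delta=m'X\delta+m'(S'X-X)\delta\ge\frac{c_0}{2}\|G\delta\|^2-o_p(n)\|\delta\|^2\ge cn\|\delta\|^2.$$

The left side is at most $Cn^{1/2}\|\delta\|\,\|Sm\|$. $\square$

**Lemma B.3.** *Under Assumptions 1–4, uniformly over $\delta\in\mathcal D$,*

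(i) $\|e\|_\infty=O_p((\log n/N)^{1/2})$,

(ii) $\|S\zeta\|_\infty=o_p(\rho)$,

(iii) $e'S\zeta=o_p(n^{1/2}\rho)$.

*Proof.* Condition on the regressors. By Lemma B.1 (i), we may assume that the entries of $S$ are at most $C/N$ and its column sums are at most 2. All bounds below are uniform over such regressors.

Put $M\equiv S'S$. Every row $(\omega_1,\dots,\omega_n)$ of $S$ or $M$ satisfies

$$0\le\omega_j\le C/N,\qquad\sum_j\omega_j\le2,\qquad\text{and hence}\quad\sum_j\omega_j^2\le C/N. \tag{11}$$

This remains true if some entries are replaced by zero. The pairs $(u_j,\zeta_j)$ are independent across $j$. Their components have mean zero and are bounded by one in absolute value. Since $\Delta_j$ has a fixed sign given $x_j$,

$$E\zeta_j^2\le E|\zeta_j|\le2|m_j|\le C\rho.$$

The Azuma–Hoeffding inequality and (11) give $Pr\{\|e\|_\infty>s\}\le2n\exp(-cNs^2)$, which proves (i).

*A fixed $\delta$.* Put

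$$a\equiv(\rho/N)^{1/2}\log n,\qquad\theta_n\equiv n^{1/4}N^{-1/2}\log^2n.$$

Assumption 4 (ii) says that $\theta_n\to0$. Since $\rho\ge n^{-1/2}$, for large $n$ we have $1/N\le a\le a\log n\le\theta_n\rho$. For any weights satisfying (11), Bernstein's inequality therefore gives

$$Pr\Big\{\Big|\sum_j\omega_j\zeta_j\Big|>a\Big\}\le2\exp\Big(-\frac{cNa^2}{\rho+a}\Big)\le2\exp(-c\log^2n). \tag{12}$$

This applies to each of the $3n$ sums

$$(S\zeta)_k,\qquad A_k^-\equiv\sum_{j<k}M_{kj}\zeta_j,\qquad A_k^+\equiv\sum_{j>k}M_{kj}\zeta_j.$$

Now decompose

$$e'S\zeta=u'M\zeta=\sum_ku_kA_k^-+\sum_ku_kA_k^++\sum_kM_{kk}(u_k\zeta_k-E[u_k\zeta_k])+\sum_kM_{kk}E[u_k\zeta_k].$$

The last sum is at most $Cn\rho/N\le C\theta_nn^{1/2}\rho$ in absolute value. In the first two sums, replace $A_k^\pm$ by $A_k^\pm I(|A_k^\pm|\le a)$, which changes nothing outside the events in (12).

The first sum is then a martingale when the observations are revealed in the order $1,\dots,n$, and the second is a martingale in the order $n,\dots,1$. The third has independent terms with mean zero. All three have increments bounded by $Ca$. By the Azuma–Hoeffding inequality, each exceeds $n^{1/2}a\log n$ in absolute value with probability at most $2\exp(-c\log^2n)$. Thus, outside an event of probability at most $Cn\exp(-c\log^2n)$,

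$$\|S\zeta\|_\infty\le\theta_n\rho,\qquad|e'S\zeta|\le C\theta_nn^{1/2}\rho. \tag{13}$$

*All $\delta$.* Take a grid of at most $Cn^{2q}$ points of $\mathcal D$ such that every $\delta\in\mathcal D$ is within $n^{-2}$ of a grid point $\bar\delta$. By a union bound, (13) holds at all grid points w.p.a.1.

If $\Delta_j(\delta)\ne\Delta_j(\bar\delta)$, then $|\epsilon_j-x_j'\bar\delta|\le Cn^{-2}$. For a fixed $\bar\delta$, the latter events are independent across $j$, and each has probability at most $Cn^{-2}$. The probability that at least $2q+1$ of them occur at some grid point is at most

$$Cn^{2q}(n\cdot Cn^{-2})^{2q+1}=O(n^{-1}).$$

Also, $|m_j(\delta)-m_j(\bar\delta)|\le Cn^{-2}$. So, w.p.a.1, $\sum_j|\zeta_j(\delta)-\zeta_j(\bar\delta)|\le C$ for all $\delta\in\mathcal D$. The bounds on the entries and column sums of $S$ then give

$$\|S\zeta(\delta)-S\zeta(\bar\delta)\|_\infty\le C/N=o(n^{-1/2}),\qquad|e'S\zeta(\delta)-e'S\zeta(\bar\delta)|\le C\|e\|_\infty=o_p(1).$$

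Since $\rho(\bar\delta)\le2\rho(\delta)$ and $\rho(\delta)\ge n^{-1/2}$, parts (ii) and (iii) follow from (13). $\square$
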